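# A one-inequality proof of Xu's theorem on set-valued approximations and Newton's methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Xu's theorem on Newton's method with matrices from the plenary hull of a point-based set-valued approximation. The theorem asserts local superlinear convergence when, at the solution, the approximation is Hausdorff upper semi-continuous and its value is compact and nonsingular. We derive one inequality, valid for an arbitrary step, which yields both the existence of the Newton step and the rate of convergence. No lemma on plenary hulls or on inverse matrices is used. As an application, we recover Xu's approximation and convergence theorems for locally Lipschitz mappings that are semi-smooth at the solution.

**Key words.** point-based set-valued approximation – plenary sets – Newton's methods – superlinear convergence

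## 1. Introduction

Consider the equation
$$F(x)=0, \tag{1}$$
where $F:R^n\to R^n$ need not be differentiable. Generalized Newton's methods replace the Jacobian at $x$ by a matrix from some set $\mathcal AF(x)$. Xu [14] showed that the matrix may even be taken from the plenary hull of $\mathcal AF(x)$, which is in general a larger set. His main result, [14, Theorem 8], gives local superlinear convergence of this method without semi-smoothness, and the other convergence theorems of [14] are derived from it.

The method without the hull has a long history. Qi and Sun [12] treated the Clarke generalized Jacobian and Qi [11] the B-subdifferential. Kummer [9] isolated the two conditions behind such results, uniform injectivity and first order approximation; see also Klatte and Kummer [7, 8]. Textbook accounts are given in [3, Section 7.5] and [2, Chapter 14].

The hull has been handled in two ways. Xu shows that taking it preserves inclusion, compactness, nonsingularity and the approximation property, and then bounds the inverses on the hull of an enlarged set. Khan and Barton [6] later observed, for a nonsingular Clarke generalized Jacobian, that the hull produces no new Newton steps. Their observation carries over to other sets of matrices and reduces Xu's theorem to the theorem without the hull. In both approaches one first proves that the matrices are invertible and then estimates the step.

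In this paper we reverse that order. We estimate the error after an *arbitrary* step $d$ in terms of the residual $F(x)+Ad$. The matrix $A$ enters only through the vector $Ad$, so the estimate holds on the plenary hull by definition. It forces the kernel of $A$ to be bounded, hence trivial, and at the Newton step it gives the rate. The ingredients are those of [9] and [6]. Our contribution is an arrangement of them that needs no preparatory results.

Section 2 contains definitions only. In Section 3 we prove the theorem and compare the proof with earlier ones. In Section 4, which is not needed for that proof, we treat the semi-smooth cases considered in [14].

## 2. Plenary sets and set-valued approximations

### 2.1. Basic notation

Vectors carry the Euclidean norm and matrices the induced norm. We write $B(x,\delta)$ for a closed ball of vectors and $B$ for the closed unit ball of matrices. A set of square matrices is *nonsingular* if all its members are.

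Set-valued mappings are understood to have nonempty values, as they must for an iteration to be defined. Such a mapping $\mathcal A$ is *Hausdorff upper semi-continuous at* $x^*$ if, for each $\epsilon>0$, we have $\mathcal A(x)\subset\mathcal A(x^*)+\epsilon B$ for all $x$ near $x^*$.

A sequence $x_k\to x^*$ converges *superlinearly* if, for each $\eta>0$, we have $\|x_{k+1}-x^*\|\le\eta\|x_k-x^*\|$ for all large $k$.

### 2.2. The two main notions

**Definition 1** (Sweetser [13]). *The plenary hull of $\mathcal A\subset R^{m\times n}$ is*
$$\operatorname{plen}\mathcal A=\{A\in R^{m\times n}:\ \text{for each } d\in R^n \text{ there is } V\in\mathcal A \text{ with } Vd=Ad\}.$$

**Definition 2** (Xu [14]). *Let $F:R^n\to R^m$. A mapping $\mathcal AF:R^n\to 2^{R^{m\times n}}$ is a point-based set-valued approximation of $F$ at $x^*$, written $\mathcal AF\in\mathcal M(F,x^*)$, if for each $\epsilon>0$ there is $\delta>0$ such that*
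$$\|F(x)-F(x^*)-V(x-x^*)\|\le\epsilon\|x-x^*\|\quad\text{for all } x\in B(x^*,\delta),\ V\in\mathcal AF(x). \tag{2}$$

## 3. Newton's methods

### 3.1. The convergence theorem

The following is [14, Theorem 8]. The standing assumption there that $F$ is locally Lipschitz is not needed.

**Theorem 1.** *Let $x^*$ solve (1) and let $\mathcal AF\in\mathcal M(F,x^*)$. Assume that $\mathcal AF$ is Hausdorff upper semi-continuous at $x^*$ and that $\mathcal AF(x^*)$ is compact and nonsingular. Then, for every $x_0$ in some ball around $x^*$ and every choice of the matrices $A_k$, the iteration*
$$x_{k+1}=x_k-A_k^{-1}F(x_k),\qquad A_k\in\operatorname{plen}\mathcal AF(x_k), \tag{3}$$
*is well defined and converges superlinearly to $x^*$.*

*Proof.* By compactness and nonsingularity,
$$\sigma=\min\{\|Wu\|:\ W\in\mathcal AF(x^*),\ \|u\|=1\}>0.$$
Given $\epsilon\in(0,\sigma)$, choose $\delta_\epsilon>0$ so that on $B(x^*,\delta_\epsilon)$ both (2) and $\mathcal AF(x)\subset\mathcal AF(x^*)+\epsilon B$ hold. Let $x$ lie in this ball, $A\in\operatorname{plen}\mathcal AF(x)$ and $d\in R^n$. Pick $V\in\mathcal AF(x)$ with $Vd=Ad$. Then
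$$(\sigma-\epsilon)\|x+d-x^*\|\ \le\ \|V(x+d-x^*)\|\ \le\ \|F(x)+Ad\|+\epsilon\|x-x^*\|. \tag{4}$$
The first inequality holds because $V$ is within $\epsilon$ of a member of $\mathcal AF(x^*)$. The second holds because $V(x-x^*)$ is within $\epsilon\|x-x^*\|$ of $F(x)$.

The right side of (4) is constant for $d\in\ker A$. So the subspace $\ker A$ is bounded, and $A$ is nonsingular. Taking $d=-A^{-1}F(x)$ in (4) gives
$$\|x-A^{-1}F(x)-x^*\|\le\frac{\epsilon}{\sigma-\epsilon}\,\|x-x^*\|. \tag{5}$$
For $\epsilon=\sigma/3$ the factor is $1/2$, so iterates starting in $B(x^*,\delta_{\sigma/3})$ are defined, stay in that ball and tend to $x^*$. Hence, for each $\epsilon\in(0,\sigma)$, (5) applies to $x_k$ for all large $k$. This is superlinear convergence. □

Since $\mathcal AF(x)\subset\operatorname{plen}\mathcal AF(x)$, this also proves [14, Theorem 7], the version without the hull.

*Remark 1.* Other choices of $d$ in (4) are useful too. With $d=0$ we get $\|F(x)\|\ge(\sigma-2\epsilon)\|x-x^*\|$ on $B(x^*,\delta_\epsilon)$, so $x^*$ is an isolated solution. With $d$ an approximate solution of $Ad=-F(x)$, (4) is a one-step estimate for inexact methods such as those of [10].

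### 3.2. Comparison with earlier proofs

The proof in [14] has five stages:

- (a) find $\epsilon_0>0$ such that $\mathcal AF(x^*)+\epsilon_0B$ is nonsingular;
- (b) show that the hull of this set is bounded, closed and nonsingular, and contains $\operatorname{plen}\mathcal AF(x)$ for $x$ near $x^*$ ([14, Proposition 3]);
- (c) bound the inverses on that hull by compactness;
- (d) transfer (2) to the hull ([14, Proposition 7]);
- (e) estimate the Newton step and iterate, which is left to the reader.

The shortest route we can assemble from the later literature has four:

- (a′) show that the matrices in $\mathcal AF(x)$ are uniformly invertible near $x^*$, as in [12] or through the injectivity condition of [9];
- (b′) show that the hull of a nonsingular set is nonsingular;
- (c′) show that each Newton step from the hull is a Newton step from the original set, as in [6];
- (d′) estimate that step and iterate.

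The proof above is the last stage alone, carried out with $d$ left free. Stage (a′) survives only as the triangle inequality on the left of (4), and (c′) only as the choice of $V$. Stage (b′) becomes a consequence of the estimate. No inverse is estimated, and Definition 1 is applied once.

The two halves of (4) are Kummer's two conditions, so the gain over the second route is in economy and not in a new analytic tool. An inequality resembling (4) also appears as hypothesis (H1) of Hoheisel, Kanzow, Mordukhovich and Phan [5], for graphical derivatives. There the solvability of the Newton equation is obtained separately, from metric regularity.

Stage (b), which we avoid, requires some care.

*Example 1.* The set $\mathcal A=\{(s,t)\in R^{1\times2}:|st|=1\}$ is closed. The set $\mathcal Ad$ equals $R$ if both coordinates of $d$ are nonzero, and $R\setminus\{0\}$ if exactly one is. Hence $\operatorname{plen}\mathcal A=\{(s,t):st\neq0\}$, which is not closed. Thus [14, Proposition 3(d)], which asserts that the hull of a closed set is closed, fails as stated. It is correct for compact sets, the only case needed in stage (b).

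The next example shows that none of the four hypotheses on $\mathcal AF$ can be dropped.

*Example 2.* Let $n=1$ and $x^*=0$. For $F(x)=x$ and $\mathcal AF(x)=\{2\}$, only (2) fails. For $F(x)=x^2$ and $\mathcal AF(x)=\{2x\}$ when $x\ne0$, (2) holds. The choices $\mathcal AF(0)=\{0\}$, $\{1\}$ and $(0,1]$ then violate only nonsingularity, only upper semi-continuity and only compactness, respectively. In all four cases, (3) gives $x_{k+1}=x_k/2$ from any $x_0\neq0$.

## 4. Case studies

We now obtain the semi-smooth results of [14] without using the lemmas quoted there.

### 4.1. Semi-smooth mappings and first order approximations

Let $F:R^n\to R^m$ be locally Lipschitz. The B-subdifferential $\partial_BF(x)$ consists of all limits of $\nabla F(x_i)$ along points of differentiability $x_i\to x$. Its convex hull is the Clarke generalized Jacobian $\partial F(x)$. By this definition, a Lipschitz constant of $F$ near $x$ bounds the norms of the members of $\partial F(x)$. We use two standard facts [1, Propositions 2.6.2 and 2.6.5], in which conv denotes the closed convex hull.

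- (C1) $\partial F$ has nonempty compact convex values and is Hausdorff upper semi-continuous.
- (C2) $F(y)-F(z)\in\operatorname{conv}\{V(y-z):V\in\partial F(w),\ w\in[z,y]\}$ for all $y,z$.

Following [12], $F$ is *semi-smooth* at $x^*$ if, for each $h\in R^n$, the limit
$$\ell(h)=\lim_{V\in\partial F(x^*+th'),\ h'\to h,\ t\downarrow0}Vh'$$
exists. The next lemma goes back to [12]; we include a proof.

**Lemma 1.** *If $F$ is locally Lipschitz and semi-smooth at $x^*$, then $\partial F\in\mathcal M(F,x^*)$.*

*Proof.* Otherwise there are $\epsilon>0$, numbers $t_k\downarrow0$, unit vectors $h_k\to h$ and matrices $V_k\in\partial F(x^*+t_kh_k)$ with
$$\Big\|\frac{F(x^*+t_kh_k)-F(x^*)}{t_k}-V_kh_k\Big\|>\epsilon. \tag{6}$$
For large $k$, the ball $K=B(\ell(h),\epsilon/2)$ contains $Vh_k$ for all $V\in\partial F(x^*+th_k)$ and $0<t\le t_k$. By (C2), it contains
$$\frac{F(x^*+t_kh_k)-F(x^*+sh_k)}{t_k-s}\qquad\text{for } 0<s<t_k.$$
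Letting $s\downarrow0$, we see that both vectors in (6) lie in $K$. Since $K$ has diameter $\epsilon$, this is a contradiction. □

Let $e:R_+\to R_+$ satisfy $e(0)=0$ and $e(t)/t\to0$ as $t\downarrow0$. Put $\rho(x)=e(\|x-x^*\|)$ and
$$\partial_\rho F(x)=\operatorname{conv}\bigcup_{y\in B(x,\rho(x))}\partial F(y),\qquad \mathcal G(x)=\partial_\rho F(x)+\rho(x)B. \tag{7}$$
The first set is the one used by Xu and Chang [15]. The second is a convex version of the set in [14, (31)].

**Theorem 2.** *Let $F:R^n\to R^m$ be locally Lipschitz and semi-smooth at $x^*$, and let $\mathcal G$ be given by (7). Then $\mathcal G(x^*)=\partial F(x^*)$, $\mathcal G$ is Hausdorff upper semi-continuous at $x^*$, and both $\mathcal G$ and $\operatorname{plen}\mathcal G$ belong to $\mathcal M(F,x^*)$.*

*Proof.* The first claim follows from $\rho(x^*)=0$ and (C1). Let $L$ be a Lipschitz constant of $F$ near $x^*$, let $0<\epsilon\le1$, and write $t=\|x-x^*\|$. For small $t$ we have $\rho(x)\le\epsilon t\le\epsilon$, so each $y\in B(x,\rho(x))$ satisfies $\|y-x^*\|\le2t$. By (C1) and Lemma 1, for small $t$, all such $y$ and all $V\in\partial F(y)$,
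$$V\in\partial F(x^*)+\epsilon B$$
and
$$\begin{aligned}\|F(x)-F(x^*)-V(x-x^*)\|&\le\|F(y)-F(x^*)-V(y-x^*)\|+2L\|x-y\|\\&\le(2+2L)\epsilon t.\end{aligned}$$
The inclusion and the resulting bound each define a closed convex set of matrices $V$, independent of $y$. Hence both hold throughout $\partial_\rho F(x)$. Adding a matrix of norm at most $\rho(x)\le\epsilon$, we obtain $\mathcal G(x)\subset\partial F(x^*)+2\epsilon B$ and
$$\|F(x)-F(x^*)-V(x-x^*)\|\le(3+2L)\epsilon t\qquad\text{for all } V\in\mathcal G(x).$$
This bound involves $V$ only through $V(x-x^*)$, so it also holds on $\operatorname{plen}\mathcal G(x)$. □

Theorems 1 and 2 together give the following.

**Corollary 1.** *Let $F:R^n\to R^n$ be locally Lipschitz and semi-smooth at a solution $x^*$ of (1), and let $\partial F(x^*)$ be nonsingular. Then iteration (3) with $\mathcal AF=\mathcal G$ is well defined and converges superlinearly to $x^*$ from every starting point near $x^*$.*

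### 4.2. Methods based on generalized Jacobians

The sets $\partial_BF(x)$, $\partial F(x)$ and $\partial_\rho F(x)$ are contained in $\mathcal G(x)$. So they and their hulls are contained in $\operatorname{plen}\mathcal G(x)$. This covers the Ioffe-Ralph generalized Jacobian, which is $\operatorname{plen}\partial F(x)$ by [4]. Thus Theorem 2 gives [14, Theorems 4 and 5, Corollary 3], and Corollary 1 gives [14, Theorems 9, 10, 12 and 13].

### 4.3. The method based on the B-subdifferential

In [14, Theorem 11], due to Qi [11], $F$ is semi-smooth at $x^*$ but only $\partial_BF(x^*)$ is assumed nonsingular. The mapping $\partial_BF$ has nonempty values and is locally bounded. Its graph is closed, being the closure of the graph of $\nabla F$. It is therefore compact-valued and Hausdorff upper semi-continuous. By Lemma 1 it belongs to $\mathcal M(F,x^*)$. Theorem 1 now gives Qi's theorem and its plenary version.

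### 4.4. Methods based on weak approximations

The weak pertinent approximation $\mathcal A_WF$ of [14, (7) and (19)] satisfies, by its definition,
$$\mathcal A_WF(x)d\subset\Big(\bigcup_{y\in B(x,\rho(x))}\partial F(y)\Big)d+\rho(x)Bd\qquad\text{for all } d\in R^n.$$
As in [14, (20)], this is understood to hold also where $\rho(x)=0$. The right side lies in $\mathcal G(x)d$, so $\operatorname{plen}\mathcal A_WF(x)\subset\operatorname{plen}\mathcal G(x)$. Theorem 2 and Corollary 1 therefore give [14, Theorems 6 and 14].
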